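# Interquantile Shrinkage in Spatial Quantile Autoregressive Models without Relevant Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fused penalties can find the quantile regions on which the coefficients of a spatial quantile autoregressive (SQAR) model are constant. Their oracle property has been studied for a fixed number of levels, under independent reduced-form errors and a rank condition on the instruments. We remove these three restrictions when spillovers are nonnegative. The main step is an identification theorem: at each level, the true spatial coefficient is the smallest root of a system of linear and quadratic equations in the residual signs, and the Jacobian there has full rank. This holds even in models where no exogenous instrument is relevant. We then construct fused adaptive LASSO and fused adaptive sup-norm estimators that equal the oracle estimator with probability tending to one, for any number $K$ of levels with $K^2\log^5n=o(n)$. Lower bounds show that our condition on the Frobenius norm of the weight matrix is necessary for uniform root-$n$ estimation, and that the detection threshold $\{\log K/(nK)\}^{1/2}$ has the optimal order when $K^3\log K=o(n)$.

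*Key words:* Spatial quantile autoregression; Identification; Harris inequality; Fused adaptive LASSO; Fused adaptive sup-norm.

## 1 Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) explains each response by its covariates and a weighted average of neighbouring responses. Su and Yang (2011) combined it with the regression quantiles of Koenker and Bassett (1978). In the resulting SQAR model, the spatial coefficient and the slopes may change with the quantile level.

Some coefficients may nevertheless be constant over a range of levels. For independent data, Jiang et al. (2013, 2014) detected such ranges by penalizing differences between adjacent levels, and Park et al. (2017) treated high-dimensional covariates. Dong, Hou and Song (2021) brought the fused adaptive LASSO (FAL) and fused adaptive sup-norm (FAS) penalties to the SQAR model, using the two-stage method of Kim and Muller (2004). Their oracle theorems fix the number of levels. They also assume independent reduced-form errors (their A5) and relevant instruments (their A7).

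Spatial interaction generally contradicts the first assumption. The second, in some form, is shared by the other treatments of the endogenous lag that we know, including Su and Yang (2011), Xu et al. (2024) and Fidan et al. (2026). Wang et al. (2026) study a different model, based on quantiles of the neighbours' responses, and also build instruments from covariates. Instruments such as $WX$ can fail when the covariates have little effect, and they do not exist when there are no covariates.

For the mean SAR model, quadratic moments in the residuals solve this problem (Kelejian and Prucha, 1999; Lee, 2007), and Jin and Lee (2012) showed how to select the consistent root. Those equations are polynomials in the parameters. Their quantile analogues have no closed form, and they depend on the unknown coefficient functions at all levels.

We show that a correlation inequality can replace the missing algebra. If the spatial coefficient is underestimated, then either the residual signs have the wrong means or neighbouring signs are positively correlated. This gives identification, a uniform Bahadur representation and the oracle property, with no rank or identification assumption. To our knowledge, these are the first such results for the SQAR model. They concern new estimators, because the two-stage estimator is not defined without instruments.

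Section 2 gives the model, the estimators and the theorems. Section 3 describes the computation, Section 4 gives two examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Spatial Quantile Autoregressive Model

Let $W=(w_{ij})$ and $X_1,\dots,X_n\in\mathbb R^p$ be nonrandom, with $p\ge0$ fixed. Put $D=WY$, $x_i=(1,X_i^T)^T$, $z_i(s)=(1,s,X_i^T)^T$ and $Z_i=z_i(D_i)$. In random coefficient form the model is
$$Y_i=\alpha(U_i)+\lambda(U_i)D_i+X_i^T\beta(U_i)=Z_i^T\theta(U_i),\tag{2.1}$$
where the unobserved ranks $U_i$ are independent and uniform on $(0,1)$.

We write $|\cdot|$ for the Euclidean norm and $\|y\|_n=n^{-1/2}|y|$ for $y\in\mathbb R^n$. For $\vartheta\in\mathbb R^{p+2}$, $\vartheta_\lambda$ is the spatial coordinate and $\vartheta_x$ collects the others.

Fix $L\ge2$, $\rho\in(0,1)$ and $\varepsilon\in(0,1/6)$. Let $T_0=[\varepsilon,1-\varepsilon]$ and $T=[2\varepsilon,1-2\varepsilon]$. The model may change with $n$, subject to the following conditions.

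* **(C1)** $0\le\lambda(u)\le\rho$, $w_{ij}\ge0$, $w_{ii}=0$ and $\sum_jw_{ij}\le1$. The column sums of $G=W(I-\rho W)^{-1}$ are at most $L$.
* **(C2)** $|x_i|\le L$, and the eigenvalues of $n^{-1}\sum_ix_ix_i^T$ are at least $1/L$.
* **(C3)** $\theta$ is continuously differentiable on $(0,1)$, with $|\theta(1/2)|\le L$ and $|\theta'(u)|\le L\{u(1-u)\}^{-7/6}$. On $T_0$, $\theta''$ exists, is bounded by $L$, and is equicontinuous uniformly in $n$.
* **(C4)** $q_i(u,s):=z_i(s)^T\theta'(u)\ge1/L$ for all $u\in(0,1)$ and all $s$ in the range $\mathcal D_i$ of $D_i$.
* **(C5)** $\|W\|_F^2=\sum_{i,j}w_{ij}^2\ge n/L$.

Condition (C3) allows bounded, normal, exponential and $t_6$ errors. Condition (C4) says that the structural quantiles do not cross and the structural densities are bounded. Condition (C5) holds for row-normalized matrices with boundedly many neighbours per unit. The case $\beta\equiv0$ is allowed.

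### 2.2 Identification and Unpenalized Estimation

Let $\Theta=\{\vartheta:|\vartheta_\lambda|\le1,\ |\vartheta_x|\le L'\}$, where $L'$ is a constant for which (C3) implies $|\theta(u)|\le L'-1$ on $T_0$. Let $\pi(\vartheta)\in\mathbb R^n$ have entries $P(Y_i\le Z_i^T\vartheta)$.

Call a nonrandom matrix $V$ with rows $V_i^T$ *$\epsilon$-complete* if:

1. $n^{-1}V^TV=I$, and $\max_i|V_i|$ (hence also the number of columns) is bounded in $n$;
2. its column span contains the constant vector and the columns of $X$;
3. every $\pi(\vartheta)$, $\vartheta\in\Theta$, is within $\|\cdot\|_n$-distance $\epsilon$ of this span.

The columns need not be correlated with $D$. Completeness places no restriction on the model, as the next result shows.

**Proposition 2.1.** *For each $\epsilon>0$, one can construct from $W$, $X$ and the fixed constants a single matrix $V$ that is $\epsilon$-complete for every model satisfying (C1)–(C4).*

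With $\psi_i=I(Y_i\le Z_i^T\vartheta)-\tau$, define
$$g(\vartheta,\tau)=\frac1n\begin{pmatrix}\sum_iV_i\psi_i\\ \sum_{i,j}w_{ij}\psi_i\psi_j\end{pmatrix},\qquad m(\vartheta,\tau)=Eg(\vartheta,\tau).$$
The upper block is the usual instrumental variable moment (Chernozhukov and Hansen, 2006). The last entry is a centred join count (Moran, 1948).

At $\vartheta=\theta(\tau)$, condition (C4) gives $\psi_i=I(U_i\le\tau)-\tau$. Thus $S(\tau)=g(\theta(\tau),\tau)$ has a known law, as in Chernozhukov et al. (2009). Put $a_{ij}=w_{ij}+w_{ji}$ and $\sigma^2=n^{-1}\sum_{i<j}a_{ij}^2\in[1/L,2]$. Then $ES(\tau)=0$ and
$$n\,\mathrm{Cov}\{S(\tau),S(\tau')\}=\Omega(\tau,\tau'):=\mathrm{diag}\{(\tau\wedge\tau'-\tau\tau')I,\ \sigma^2(\tau\wedge\tau'-\tau\tau')^2\}.$$
Let $J(\tau)$ be the derivative of $m(\cdot,\tau)$ at $\theta(\tau)$.

**Theorem 2.1 (Identification).** *There are $\epsilon_0,c_0>0$, depending only on the fixed constants, with the following property. If (C1)–(C5) hold and $V$ is $\epsilon_0$-complete, then for every $n$ and $\tau\in T$, the smallest singular value of $J(\tau)$ is at least $c_0$, and*
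$$|m(\vartheta,\tau)|\ge c_0|\vartheta-\theta(\tau)|\quad\text{for all }\vartheta\in\Theta\text{ with }\vartheta_\lambda\le\lambda(\tau)+c_0.$$

Any other root therefore has a larger spatial coefficient than the true one. From now on $V$ is $\epsilon_0$-complete, and $r_n=(\log n/n)^{1/2}$.

Let $\bar\theta(\tau)$ minimize $\vartheta_\lambda$, up to $1/n$, over $\{\vartheta\in\Theta:|g(\vartheta,\tau)|\le r_n\}$. Let $\bar J(\tau)$ be the matrix of forward difference quotients of $g(\cdot,\tau)$ at $\bar\theta(\tau)$, with step $r_n$. With $\Omega=\Omega(\tau,\tau)$, define the one-step estimator
$$\tilde\theta(\tau)=\bar\theta(\tau)-\bar A(\tau)g(\bar\theta(\tau),\tau),\qquad \bar A=(\bar J^T\Omega^{-1}\bar J)^{-1}\bar J^T\Omega^{-1}.$$
Zhu (2018) studies such corrections for instrumental variable quantile regression. Define $A(\tau)$ in the same way from $J(\tau)$. If a feasible set is empty or an inverse does not exist, the estimators may be defined arbitrarily.

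**Theorem 2.2.** *Under (C1)–(C5), $\sup_T\|\bar A-A\|=O_p(r_n^{1/2})$ and*
$$\sup_{\tau\in T}|\tilde\theta(\tau)-\theta(\tau)+A(\tau)S(\tau)|=O_p\{(\log n/n)^{3/4}\}.$$

The inverse asymptotic covariance at level $\tau$ is $J^T\Omega^{-1}J$. It equals that of the efficient GMM estimator based on the upper block, plus a positive semidefinite term. Nothing is lost, therefore, when the instruments happen to be strong.

### 2.3 Penalized Joint Spatial Quantile Estimators

Take $K\ge2$ levels in $[3\varepsilon,1-3\varepsilon]$ such that

* **(C6)** $1/(LK)\le\tau_k-\tau_{k-1}\le L/K$ and $K^2\log^5n=o(n)$.

For $k\ge2$, let $d_{k,l}$ be the change in the $l$th slope from $\tau_{k-1}$ to $\tau_k$. Here $l=0,\dots,p$, and $l=0$ denotes $\lambda$. For a vector function $f$, put
$$(\mathcal Lf)_1=f(\tau_1),\qquad(\mathcal Lf)_k=K^{1/2}\{f(\tau_k)-f(\tau_{k-1})\},\quad k\ge2.$$
Let $\eta^0=\mathcal L\theta$ and $\tilde\eta=\mathcal L\tilde\theta$, so that $\eta^0_{k,l}=K^{1/2}d_{k,l}$.

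For a nonrandom matrix function $F$, let $\Sigma(F)=n\,\mathrm{Cov}\{\mathcal L(FS)\}$. This is an explicit expression in $F$ and $\Omega$. We evaluate it at a moving average of $\bar A$:
$$\hat\Sigma=\Sigma(\hat A),\qquad\hat A(\tau)=\frac1{2\ell_n}\int_{\tau-\ell_n}^{\tau+\ell_n}\bar A(u)\,du,\qquad\ell_n=\frac{\varepsilon}{\log n}.$$
Following the least squares approximation of Wang and Leng (2007), we use the loss
$$Q_0(\eta)=\tfrac12(\eta-\tilde\eta)^T\hat\Sigma^{-1}(\eta-\tilde\eta).$$

Let $\mathcal A$ be a set of coordinates that contains the first block and the support of $\eta^0$. The oracle estimator $\hat\eta^{\mathcal A}$ minimizes $Q_0$ over vectors supported on $\mathcal A$. Put $\hat\Sigma_{\mathcal A}=\{(\hat\Sigma^{-1})_{\mathcal{AA}}\}^{-1}$.

Call a sequence of nonrandom unit vectors $v\in\mathbb R^{\mathcal A}$ *admissible* if it vanishes on the first block and has bounded $\ell_1$ norm. If $K^4\log^3n=o(n)$, and in particular if $K$ is fixed, all such sequences of unit vectors are admissible, without these two restrictions.

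**Proposition 2.2.** *Under (C1)–(C6), for every admissible $v$, the estimator $\hat\eta=\hat\eta^{\mathcal A}$ satisfies*
$$\frac{n^{1/2}v^T(\hat\eta-\eta^0)_{\mathcal A}}{(v^T\hat\Sigma_{\mathcal A}v)^{1/2}}\xrightarrow{d}N(0,1).\tag{2.2}$$

#### 2.3.1 Fused Adaptive LASSO Estimator

Let $\omega(t)=\gamma_n^2(1/t-1/\gamma_n)_+$, with $\omega(0)=\infty$ and $\infty\cdot0=0$. These adaptive weights vanish for large $t$, as in Zou and Li (2008). The estimator $\hat\eta_{\rm FAL}$ minimizes
$$Q_1(\eta)=Q_0(\eta)+\sum_{k=2}^K\sum_{l=0}^p\omega(|\tilde\eta_{k,l}|)\,|\eta_{k,l}|.$$
Let $\mathcal A$ now consist of all coordinates except the slope differences that are zero.

**Theorem 2.3.** *Assume (C1)–(C6) and $n\gamma_n^2/\log K\to\infty$. Suppose that each nonzero $d_{k,l}$ satisfies $|d_{k,l}|\ge2\gamma_nK^{-1/2}$. Then $P(\hat\eta_{\rm FAL}=\hat\eta^{\mathcal A})\to1$, and:*

1. **Sparsity.** *With probability tending to one, $\hat\eta_{{\rm FAL},k,l}\ne0$ exactly when $d_{k,l}\ne0$, simultaneously for all $k\ge2$ and all $l$.*
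2. **Asymptotic normality.** *$\hat\eta_{\rm FAL}$ satisfies (2.2) for every admissible $v$.*

For fixed levels and fixed coefficient functions, it suffices that $\gamma_n\to0$ and $n^{1/2}\gamma_n\to\infty$.

#### 2.3.2 Fused Adaptive Sup-norm Estimator

Write $\eta_{(l)}=(\eta_{k,l})_{k\ge2}$ and $d_{(l)}=(d_{k,l})_{k\ge2}$. The estimator $\hat\eta_{\rm FAS}$ minimizes
$$Q_2(\eta)=Q_0(\eta)+(K-1)\sum_{l=0}^p\omega(\|\tilde\eta_{(l)}\|_\infty)\,\|\eta_{(l)}\|_\infty.$$
Let $\mathcal B$ consist of all coordinates outside the groups with $d_{(l)}=0$.

**Theorem 2.4.** *Assume (C1)–(C6) and $n\gamma_n^2/\log K\to\infty$. Suppose that each nonzero $d_{(l)}$ satisfies $\|d_{(l)}\|_\infty\ge2\gamma_nK^{-1/2}$. Then $P(\hat\eta_{\rm FAS}=\hat\eta^{\mathcal B})\to1$, and:*

1. **Sparsity.** *With probability tending to one, $\hat\eta_{{\rm FAS},(l)}\ne0$ exactly when $d_{(l)}\ne0$.*
2. **Asymptotic normality.** *$\hat\eta_{\rm FAS}$ satisfies (2.2) for every admissible $v$, with $\mathcal B$ in place of $\mathcal A$.*

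### 2.4 Lower Bounds

**Theorem 2.5.** *Let $W$ and $X$ be as in (C1) and (C2), with $L$ sufficiently large. There is $c>0$ such that the following hold for large $n$.*

1. *Suppose that (C6) holds and $K^3\log K=o(n)$. There are $K$ models satisfying (C1)–(C4), whose nonzero slope differences all have size $c\{\log K/(nK)\}^{1/2}$, such that every estimator of the set of nonzero differences errs with probability above $1/4$ in one of them.*
2. *For every estimator $\hat\lambda$, some model satisfying (C1)–(C4), with constant $\lambda$, has*
$$P\{|\hat\lambda-\lambda|\ge c\min(1,\|W\|_F^{-1})\}\ge1/4.$$

Part 1 matches the order of the threshold in Theorem 2.3. Since Theorem 2.2 holds along every sequence of models, part 2 shows that uniform root-$n$ estimation under (C1)–(C4) is possible exactly when $\liminf\|W\|_F^2/n>0$.

## 3 Computation

The function $g$ depends on $\vartheta$ only through the residual signs, which take $O(n^{p+2})$ patterns. For each pattern it is a polynomial in $\tau$. Hence $\bar\theta$ can be chosen as a step function of $\tau$ and found in polynomial time for fixed $p$.

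*Step 1.* Form $V$ as in Appendix A.2.

*Step 2.* Find the approximate root $\bar\theta(\tau)$ with the smallest spatial coefficient.

*Step 3.* Compute $\tilde\eta$ and $\hat\Sigma$.

*Step 4.* Minimize $Q_1$ or $Q_2$. Both are convex quadratic programs.

## 4 Examples

**Example 1.** Let $p=0$, and let $W$ satisfy (C1) and (C5) and be invariant under a transitive group of permutations. A periodic lattice is one case. The equal groups of size four used by Dong et al. (2021) are another. An eligible model is $\alpha(u)=u$ with any nondecreasing $\lambda\in C^2[0,1]$ taking values in $[0,\rho]$.

All entries of $\pi(\vartheta)$ are equal. For each trial value of $\lambda$, some intercept therefore solves the linear moment equations for all nonrandom instruments at once. No such instrument identifies $\lambda(\tau)$.

On the other hand, a single column of ones is $0$-complete, so Theorems 2.1–2.4 apply. In essence, the pilot estimator splits the units at the sample $\tau$-quantile of $Y-\lambda WY$. It then increases $\lambda$ until the join count falls to its value under independence.

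**Example 2.** In Example 1, take standard normal errors and $\lambda\equiv0$. Let $f$ be the normal density at its $\tau$-quantile. Formula (A.6) gives $J(\tau)=\mathrm{diag}(f,-\sigma^2f^2)$. Thus $n^{1/2}\tilde\lambda(\tau)$ has asymptotic variance $\tau^2(1-\tau)^2/(\sigma^2f^4)$, which is $\pi^2/(4\sigma^2)$ at the median.

## 5 Conclusion and discussion

With nonnegative spillovers, independence of the ranks identifies the SQAR model. It also supports oracle estimation of the interquantile structure on a growing grid, whether or not the instruments are relevant.

Our assumptions are not weaker than those of Dong et al. (2021) in every respect. The correlation argument needs $W\ge0$ and $\lambda\ge0$, and we use bounded covariates and a tail condition. The general construction of $V$ uses the constants in the assumptions. Its number of columns is bounded in $n$ but may be large, and we have not studied numerical performance. Negative spillovers, and the attainable rate without relevant instruments when $\|W\|_F^2=o(n)$, are not settled here.

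## Appendix

In A.1 and A.3, the positive constants $c,C$ depend only on $p,L,L',\rho,\varepsilon$, and not on $V$. Elsewhere they may also depend on the bound on $|V_i|$.

### A.1 Preliminaries

View $D=D(u)$ as a function of the rank vector, and let $\Lambda(u)=\mathrm{diag}\{\lambda(u_j)\}$. Subtracting two copies of (2.1) gives
$$D(u)-D(u')=W\{I-\Lambda(u)W\}^{-1}y,\qquad y_j=z_j(D_j(u'))^T\{\theta(u_j)-\theta(u_j')\}.\tag{A.1}$$
The matrix in (A.1) lies entrywise between $W$ and $G$, and $G$ has bounded row and column sums. With $\partial_j=\partial/\partial u_j$, condition (C4) gives
$$w_{ij}/L\le\partial_jD_i\le G_{ij}\,q_j(u_j,D_j).\tag{A.2}$$
In particular, $D_i$ is nondecreasing in every rank. Its range $\mathcal D_i$ is an interval by continuity.

Let $b(u)=\{u(1-u)\}^{-1/6}$, so that $|\theta(u)|\le Cb(u)$. Define the vectors $B$ and $H$ by
$$B_j=1+b(U_j)I(U_j\notin T_0),\qquad H=\mathbf 1+GB+G^2B.$$
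Then $Eb(U_j)^5+EH_i^5\le C$. Equations (2.1) and (A.1) give two bounds.

* Replacing any ranks by values in $T_0$ leaves $|D_i|\le CH_i$.
* Moving any ranks further, within $T_0$ and by at most $h$, changes $D_i$ by at most $ChH_i$.

Solving the equations of the other units for given $Y_i$ yields $D_i=\kappa_iY_i+R_i$. Here $\kappa_i$ and $R_i$ depend only on $U_{-i}=(U_j)_{j\ne i}$, and $0\le\kappa_i\le\sup\lambda\le\rho$ by (C1).

For scalar $u$, let $Y_i(u)$ and $D_i(u)$ be the values obtained by setting $U_i=u$. For $|\vartheta_\lambda|\le1$, let
$$e_i(u)=Y_i(u)-z_i(D_i(u))^T\vartheta=z_i(D_i(u))^T\{\theta(u)-\vartheta\}.$$
Differentiation gives
$$Y_i'(u)=\frac{q_i(u,D_i(u))}{1-\lambda(u)\kappa_i},\qquad D_i'=\kappa_iY_i',\qquad e_i'=(1-\vartheta_\lambda\kappa_i)Y_i'.\tag{A.3}$$
So $e_i'\ge c$ everywhere, and $e_i'+|e_i''|\le CH_i$ on $T_0$. It follows that the residual $e_i(U_i)$ has a density bounded by $C$. Also, $I(Y_i\le Z_i^T\vartheta)=I(U_i\le t_i)$ for a threshold $t_i\in[0,1]$ that depends only on $U_{-i}$ and $\vartheta$.

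Fix $\tau\in T$ and put $\delta=\vartheta-\theta(\tau)$. Since $e_i(\tau)=-z_i(D_i(\tau))^T\delta$,
$$t_i-\tau=\Psi_i\{x_i^T\delta_x+\delta_\lambda D_i(\tau)\},\tag{A.4}$$
where $\Psi_i(y)=\mathrm{Leb}\{u:e_i(u)-e_i(\tau)\le y\}-\tau$. This function is nondecreasing and $C$-Lipschitz, with $\Psi_i(0)=0$ and $|\Psi_i(y)|\ge c\min(|y|,1)/H_i$.

Put $\phi_i(u)=z_i(D_i(u))/q_i(u,D_i(u))$. Then
$$|t_i-\tau|\le CH_i|\delta|,\qquad|t_i-\tau-\phi_i(\tau)^T\delta|\le CH_i^3|\delta|^2.\tag{A.5}$$
If $H_i|\delta|$ is below a small constant, the second bound follows by expanding $e_i(t_i)=0$ around $\tau$. Otherwise it follows from the first.

Let $\xi_i=I(U_i\le t_i)-I(U_i\le\tau)$. Let $\tilde V_i(\tau)$ be $V_i$ with the extra entry $\sum_ja_{ij}\{I(U_j\le\tau)-\tau\}$, which does not involve $U_i$. We claim that
$$J(\tau)=n^{-1}\sum_iE\{\tilde V_i(\tau)\phi_i(\tau)^T\},\qquad|m(\vartheta,\tau)-J(\tau)\delta|\le C|\delta|^{4/3}\quad(|\delta|\le1).\tag{A.6}$$
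To see this, take expectations in the identity
$$g(\vartheta,\tau)-S(\tau)=\frac1n\sum_i\tilde V_i(\tau)\xi_i+\frac1n\begin{pmatrix}0\\ \sum_{i,j}w_{ij}\xi_i\xi_j\end{pmatrix}.\tag{A.7}$$
For the first sum, use $E(\xi_i\mid U_{-i})=t_i-\tau$, (A.5), and $|n^{-1}V^Ty|\le\|y\|_n$. For the second, $\xi_i\xi_j\ne0$ requires either $H_i\vee H_j>|\delta|^{-1/3}$ or that both ranks lie within $C|\delta|^{2/3}$ of $\tau$. Each event has probability at most $C|\delta|^{4/3}$. This proves (A.6).

Finally, $J$ and $J'$ are bounded and $J'$ is equicontinuous. Indeed, (A.3) gives $|\phi_i'|\le CH_i^2$ on $T_0$. The increments of $\phi_i'$ over distance $h$ are at most $CH_i^3\{h+\varpi(h)\}$, where $\varpi$ is the modulus of continuity of $\theta''$. For the last row of $J$, the derivative of $E[\{I(U_j\le u)-u\}\phi_i(u)]$ is
$$E\{\phi_i(u)\mid U_j=u\}-E\phi_i(u)+E[\{I(U_j\le u)-u\}\phi_i'(u)].$$
The preceding bounds make each of these terms bounded and equicontinuous.

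### A.2 Proof of Proposition 2.1

Consider the functions with $0\le\lambda\le\rho$ that obey the first sentence of (C3). They are dominated by $Cb$ and equicontinuous on compact sets, so they form a totally bounded subset of $L^2(0,1)$. Take finite $s$-nets of this set and of $\Theta$.

Let $(\theta^\circ,\vartheta^\circ)$ be a net point close to $(\theta,\vartheta)$, and generate $Y^\circ$ from $\theta^\circ$ with the same ranks. Then
$$Y-Y^\circ=(I-\Lambda^\circ W)^{-1}\big[Z_j^T(\theta-\theta^\circ)(U_j)\big]_{j\le n}.$$
By Cauchy–Schwarz, the two $i$th residuals differ by at most $Cs$ in $L^1$. The true residual has a bounded density, so their probabilities of being nonpositive differ by at most $Cs^{1/2}$. For small $s$ we obtain a list of vectors in $[0,1]^n$, of length independent of $n$, that approximates every $\pi(\vartheta)$ within $\epsilon/2$.

Start from a $\|\cdot\|_n$-orthonormal basis for the constant vector and the columns of $X$. Go through the list, and append a vector by Gram–Schmidt whenever its distance from the current span exceeds $\epsilon/2$. There are boundedly many steps, and each divides by at least $\epsilon/2$. The entries therefore stay bounded. ∎

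### A.3 Proof of Theorem 2.1

Let $\mu=\pi(\vartheta)-\tau\mathbf 1$. Let $m_W$ and $J_W$ be the last rows of $m$ and $J$. Completeness gives $\|\mu\|_n\le|m|+\epsilon_0$.

**Step 1: the Jacobian.** Fix a unit vector $\delta$. Put
$$h_i(s)=\frac{z_i(s)^T\delta}{q_i(\tau,s)},\qquad\nu_i=Eh_i(D_i(\tau)),\qquad f_i=E\frac1{q_i(\tau,D_i(\tau))}\in[c,C].$$
The number $k_i=\delta_\lambda q_i(\tau,s)-\lambda'(\tau)z_i(s)^T\delta$ does not depend on $s$. It satisfies
$$h_i'(s)=k_i/q_i(\tau,s)^2,\qquad k_if_i=\delta_\lambda-\lambda'(\tau)\nu_i.$$
For $j\ne i$, integration by parts in $U_j$ gives $E[\{I(U_j\le\tau)-\tau\}h_i(D_i(\tau))]=-k_iC_{ij}$, where
$$C_{ij}=E\frac{(U_j\wedge\tau-U_j\tau)\,\partial_jD_i(\tau)}{q_i(\tau,D_i(\tau))^2}.$$
By (A.2), (C3) and the moment bounds, $cw_{ij}\le C_{ij}\le C$. Hence
$$J_W\delta=-\frac1n\sum_i\frac{\delta_\lambda-\lambda'(\tau)\nu_i}{f_i}\sum_ja_{ij}C_{ij},$$
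and (C5) yields $|\delta_\lambda|\le C(|J_W\delta|+\|\nu\|_n)$. Also $\nu_i=f_ix_i^T\delta_x+O(|\delta_\lambda|)$, so (C2) yields $|\delta_x|\le C(\|\nu\|_n+|\delta_\lambda|)$.

By (A.5), $\pi(\theta(\tau)+s\delta)=\tau\mathbf 1+s\nu+O(s^2)$ entrywise. Taking $s=\epsilon_0^{1/2}$ shows that $\nu$ is within $C\epsilon_0^{1/2}$ of the span of $V$. Therefore $\|\nu\|_n\le|J\delta|+C\epsilon_0^{1/2}$.

Together these bounds give $1\le C|J\delta|+C\epsilon_0^{1/2}$. For all sufficiently small $\epsilon_0$, the smallest singular value of $J$ is thus at least $c$.

Now let $\delta=\vartheta-\theta(\tau)$. By (A.6), there is $\delta_1>0$ such that $|m|\ge c|\delta|$ whenever $|\delta|\le\delta_1$.

**Step 2: a nearly correct spatial coefficient.** By (A.4) and (C2),
$$\frac1n\sum_i(x_i^T\delta_x)\mu_i\ge c|\delta_x|\min(|\delta_x|,1)-C|\delta_x||\delta_\lambda|.$$
The left side is at most $C|\delta_x||m|$, because the covariates lie in the span of $V$. So $\min(|\delta_x|,1)\le C(|m|+|\delta_\lambda|)$. Hence there is $\delta_0>0$ such that $|m|\ge c$ whenever $|\delta_\lambda|\le\delta_0$ and $|\delta|>\delta_1$.

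**Step 3: an underestimated spatial coefficient.** Suppose that $\delta_\lambda<-\delta_0$. Choose a constant $\delta_2\in(0,\varepsilon)$ such that $|\lambda(t)-\lambda(\tau)|\le\delta_0/2$ for $|t-\tau|\le\delta_2$. Call unit $i$ *good* if $|\mu_i|\le\delta_2/4$. At most $Cn\|\mu\|_n^2$ units are not good.

On the event $E_i=\{|t_i-\tau|<\delta_2\}$, implicit differentiation gives
$$\partial_jt_i=-\{\lambda(t_i)-\vartheta_\lambda\}\,\partial_jD_i/e_i'(t_i),\qquad j\ne i,$$
where $\partial_jD_i$ is evaluated at $U_i=t_i$. By (A.2), on $E_i$,
$$-\partial_jt_i\ge cw_{ij}/H_i,\qquad U_j(1-U_j)|\partial_jt_i|\le CG_{ij}b(U_j)H_j.\tag{A.8}$$

*(a) For good $i$, $P(E_i)\ge c$.* We may assume $P(E_i)\le1/4$. Since $|E(t_i-\tau)|\le\delta_2/4$ and $|t_i-\tau|\le1$, each of the events $t_i-\tau\ge\delta_2$ and $t_i-\tau\le-\delta_2$ then has probability at least $\delta_2/8$. Let $f$ be $t_i-\tau$ truncated to $[-\delta_2,\delta_2]$. It follows that $\mathrm{Var}f\ge\delta_2^4/16$.

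The Poincaré inequality for products of logistic laws (Bobkov and Houdré, 1997) states, in uniform coordinates, that
$$\mathrm{Var}f\le C\sum_jE\{U_j(1-U_j)\partial_jf\}^2$$
for bounded locally Lipschitz $f$, with an absolute constant $C$. Since $b(U_j)H_j$ is bounded in $L^{5/2}$, (A.8) and Hölder's inequality bound the right side by $CP(E_i)^{1/5}$. This proves (a).

*(b) For good $i$, the indicator $I_i=I(Y_i>Z_i^T\vartheta)$ is nondecreasing in all ranks.* On $\mathcal D_i$, let $\ell_u(s)=z_i(s)^T\{\theta(u)-\vartheta\}$. This function is affine in $s$ and strictly increasing in $u$. By (a), there are $t$ and $s_0\in\mathcal D_i$ with $\ell_t(s_0)=0$ and slope $\lambda(t)-\vartheta_\lambda>0$.

If $u>t$, the interval $\{\ell_u>0\}$ contains all $s\ge s_0$ in $\mathcal D_i$. If $u\le t$, the interval $\{\ell_u\le0\}$ contains all $s\le s_0$ in $\mathcal D_i$. In both cases $I\{\ell_u(s)>0\}$ is nondecreasing in $s$. Since $I_i=I\{\ell_{U_i}(D_i)>0\}$ and $D_i$ is nondecreasing, (b) follows.

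*(c) For good $i\ne j$, $\mathrm{Cov}(I_i,I_j)\ge cw_{ij}$.* The inequality of Harris (1960) says that bounded nondecreasing functions of independent variables have nonnegative covariance. Applying it conditionally on $U_j$ gives
$$\mathrm{Cov}(I_i,I_j)\ge\mathrm{Cov}\{F_1(U_j),F_2(U_j)\},$$
where $F_1(u)=1-E(t_i\mid U_j=u)$ and $F_2(u)=P(t_j<u)$ are nondecreasing. By Hoeffding's identity, the right side equals $\iint(u\wedge v-uv)\,dF_1(u)\,dF_2(v)$. Since $u\wedge v-uv\ge u(1-u)v(1-v)$, this is at least
$$E\{U_j(1-U_j)(-\partial_jt_i)I(E_i)\}\cdot E\{t_j(1-t_j)\}.$$
The second factor is at least $c$ by (a). The first is at least $cw_{ij}$ by (A.8) and (a), because $U_j(1-U_j)/H_i$ exceeds a small constant outside an event of probability $P(E_i)/2$. This proves (c).

The row and column sums of $W$ are bounded, so (c) and (C5) give
$$m_W=\frac1n\sum_{i,j}w_{ij}\{\mathrm{Cov}(I_i,I_j)+\mu_i\mu_j\}\ge c-C\|\mu\|_n^2\ge c-C(|m|+\epsilon_0)^2.$$
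None of these constants depends on $\epsilon_0$. For small $\epsilon_0$ we conclude that $|m|\ge c$. Since $\Theta$ is bounded, Steps 1–3 prove the theorem. ∎

### A.4 Proof of Theorem 2.2

**Lemma 1.** *$\sup_{\Theta\times T}|g-m|=O_p(h_0)$, where $h_0=n^{-1/(2p+10)}$.*

*Proof.* Write $e_i=e_i(U_i)$. Obtain $g_0$ from $g$ by replacing $I(e_i\le0)$ with a linear ramp of width $h_0$. Then $|g-g_0|\le Cg_1$, where $g_1=n^{-1}\sum_i(2-|e_i|/h_0)_+$ has mean $O(h_0)$.

Both $g_0$ and $g_1$ are $C/(nh_0)$-Lipschitz in the $\ell_1$ norm of the residual vector. By (A.1) and the column sum bound, resampling one rank changes that vector by an amount whose $\ell_1$ norm is bounded in $L^2$. The Efron–Stein inequality gives variances $O\{1/(nh_0^2)\}$.

A grid of mesh $h_0^2$ in $\Theta\times T$ has $O(h_0^{-2p-6})$ points. The largest deviation from the mean on this grid is therefore $O_p(h_0^{-p-4}n^{-1/2})=O_p(h_0)$. The Lipschitz constants in $(\vartheta,\tau)$ have mean $O(1/h_0)$, which extends the bound to all points. ∎

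**Lemma 2.** *If $r_n\le r=o(1)$, then*
$$\sup_{\tau\in T,\,|\delta|\le r}|g(\theta(\tau)+\delta,\tau)-S(\tau)-J(\tau)\delta|=O_p(r^{3/2}).$$

*Proof.* Put $h=r^{1/2}$. Choose $O(1/h)$ windows $\mathcal I=(v,v+4h]\subset T_0$ whose central parts $[v+3h/2,v+5h/2]$ cover $T$. Put $N_i=\sum_ja_{ij}I(U_j\in\mathcal I)$.

*Window sums.* Uniformly over the windows,
$$\sum_{U_i\in\mathcal I}H_i^2=O_p(nh),\qquad\sum_{U_i\in\mathcal I}H_iN_i=O_p(nh^2),\tag{A.9}$$
$$\frac1{4nh}\sum_{U_i\in\mathcal I}\tilde V_i(v)\phi_i(v)^T=J(v)+O_p(h).\tag{A.10}$$

For (A.9), condition on which ranks are outside $T_0$ and on their values. This fixes $H$. The conditional means are at most $Ch\sum H_i^2$ and $Ch^2\sum H_i$. By Efron–Stein, both conditional variances are at most $Ch\sum H_i^4$. Summing over the windows shows that the largest deviation is $O_p(n^{1/2})$, and $n^{1/2}\le nh^2$.

For (A.10), the matrix $\tilde V_i(v)\phi_i(v)^T$ is independent of $U_i$, so the left side has mean $J(v)$. Resampling $U_k$ changes the $k$th summand by $O(h^{1/2})$ in $L^2$. By (A.1), it changes the $i$th summand, $i\ne k$, by at most $Ch^{1/2}(G_{ik}+a_{ik})$. The sum thus has variance $O(nh)$, and its largest deviation over the windows is again $O_p(n^{1/2})$.

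*Conditioning.* Fix a window, and let $\tau$ lie in its central part. Form $\bar U$ by moving every rank in $\mathcal I$ to the midpoint of $\mathcal I$. Let $\bar\phi_i$ be $\phi_i(v)$ computed from $\bar U$. The variables $H_i$, $N_i$, $\tilde V_i(v)$ and $\bar\phi_i$ are functions of $\bar U$. Given $\bar U$, the ranks in $\mathcal I$ are independent and uniform on $\mathcal I$. Moreover, $|\phi_i(u)-\bar\phi_i|\le ChH_i^2$ on the closure of $\mathcal I$.

Discard the units with $H_i>c/h$, where $c$ is small. There are $O_p(nh^4)$ of them, and they contribute $O_p(r^2)$ to (A.7). Each remaining unit has $|t_i-\tau|\le h$, so $\xi_i=0$ unless $U_i\in\mathcal I$. Let $\mathcal R$ be the set of remaining units with $U_i\in\mathcal I$.

Approximate $(\tau,\delta)$ by a point $(\tau',\delta')$ of an $n^{-2}$-net of polynomial size. For $i\in\mathcal R$, put $t_i'=\tau'+\bar\phi_i^T\delta'$ and $\xi_i'=I(U_i\le t_i')-I(U_i\le\tau')$. By (A.5),
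$$|t_i-t_i'|+|\tau-\tau'|\le CH_i^2hr.$$
Also $|\tilde V_i(\tau)-\tilde V_i(v)|\le N_i+Ch$. Hence (A.7) differs from $n^{-1}\sum_{\mathcal R}\tilde V_i(v)\xi_i'$ by at most $O_p(r^2)+Cn^{-1}\sum_{\mathcal R}\chi_i$, where
$$\chi_i=I\{\min(|U_i-t_i'|,|U_i-\tau'|)\le CH_i^2hr\}+(h+N_i)I(|U_i-\tau'|\le CH_ir).$$

Given $\bar U$, the pairs $(\xi_i',\chi_i)$, $i\in\mathcal R$, are bounded and independent. Their conditional moments satisfy
$$E\xi_i'=\frac{\bar\phi_i^T\delta'}{4h},\qquad E\xi_i'^2\le\frac{CH_ir}h,\qquad E\chi_i\le C\Big(H_i^2r+\frac{H_iN_ir}h\Big).$$
By (A.9), the last two bounds sum to $O_p(nr)$ and $O_p(nhr)$. Apply Bernstein's inequality conditionally, take a union bound over net points and windows, and use $\log n\le nr^2$. This shows that, uniformly,
$$g(\theta(\tau)+\delta,\tau)-S(\tau)=\frac1{4nh}\sum_{\mathcal R}\tilde V_i(v)\bar\phi_i^T\delta'+O_p(r^{3/2}).$$

Replacing $\bar\phi_i$ by $\phi_i(v)$ changes the matrix on the right by $O_p(h)$. Restoring the discarded units changes it by at most $C(nh)^{-1}\sum H_iI(H_i>c/h)=O_p(h^2)$. Now (A.10) and the Lipschitz continuity of $J$ finish the proof. ∎

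*Proof of Theorem 2.2.* The processes $\{I(U_i\le\tau)-\tau\}/(1-\tau)$ are independent martingales in $\tau$, so their pairwise products are martingales too. Hence
$$S(\tau)=R(\tau)M(\tau),\qquad R(\tau)=\mathrm{diag}\{(1-\tau)I,(1-\tau)^2\},\tag{A.11}$$
where $M$ is a martingale. Doob's inequality gives $\sup_T|S|=O_p(n^{-1/2})=o_p(r_n)$.

With probability tending to one, $\theta(\tau)$ is therefore feasible in the definition of $\bar\theta(\tau)$ for every $\tau\in T$. On this event $\bar\theta_\lambda(\tau)\le\lambda(\tau)+1/n$. Theorem 2.1 and Lemma 1 give $\sup_T|\bar\theta-\theta|=O_p(h_0)$.

Lemma 2 and the lower bound on $J$ improve any rate $O_p(r)$, with $r_n\le r=o(1)$, to $O_p(r_n+r^{3/2})$. After finitely many steps the rate is $O_p(r_n)$.

Lemma 2 now gives $\sup_T\|\bar J-J\|=O_p(r_n^{1/2})$, and the same bound follows for $\bar A-A$. Since $\bar A\bar J=I$, uniformly on $T$,
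$$\tilde\theta-\theta=-\bar AS+\bar A(\bar J-J)(\bar\theta-\theta)+O_p(r_n^{3/2})=-AS+O_p(r_n^{3/2}).\qquad∎$$

### A.5 Proof of Proposition 2.2

**Step 1: the score.** Let $\zeta=n^{1/2}\mathcal LM$, with $M$ from (A.11). Its blocks are uncorrelated. By the formula for $\Omega$ and (C6), its covariance has eigenvalues in $[c,C]$.

For nonrandom $y$ with $|y|\le C$, we can write $y^T\zeta=\sum_i\Delta_i$, where
$$\Delta_i=n^{-1/2}\Big\{V_i^Tf_1(U_i)+\sum_{j<i}a_{ij}f_2(U_i,U_j)\Big\}.$$
The functions $f_1,f_2$ have mean zero in each argument. They are bounded by $CK^{1/2}$, because the paths $\tau\mapsto\{I(u\le\tau)-\tau\}/(1-\tau)$ are bounded and have bounded variation on $T$. So the $\Delta_i$ are martingale differences bounded by $C(K/n)^{1/2}$.

Changing one rank changes the sum of their conditional variances by at most $CK/n$. By the bounded differences inequality, this sum deviates from $\mathrm{Var}(y^T\zeta)$ by more than $t$ with probability at most $2\exp(-ct^2n/K^2)$.

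The martingale central limit theorem now shows that $y^T\zeta$, divided by its standard deviation, tends to $N(0,1)$ whenever $|y|\ge c$. Freedman's inequality gives
$$P(|y^T\zeta|>t)\le2\exp\Big\{-\frac{ct^2}{1+t(K/n)^{1/2}}\Big\}+2e^{-cn/K^2}.$$
The maximum of $O(K)$ such variables is therefore $O_p(\log^{1/2}K)$.

**Step 2: the covariance.** For a matrix function $F$ on $[3\varepsilon,1-3\varepsilon]$, let $\|F\|_*$ be its supremum norm plus its Lipschitz constant. Define the matrix $\mathcal T(F)$ by $\mathcal L(Ff)=\mathcal T(F)\mathcal Lf$. For $k\ge2$,
$$\{\mathcal T(F)y\}_k=F(\tau_k)y_k+K^{1/2}\{F(\tau_k)-F(\tau_{k-1})\}\Big(y_1+K^{-1/2}\sum_{2\le j<k}y_j\Big).$$
Hence $\|\mathcal T(F)\|\le C\|F\|_*$. Since $\Sigma(F)=\mathrm{Cov}\{\mathcal T(FR)\zeta\}$, the display also shows that the $(j,k)$ block of $\Sigma(F)$ has norm at most $C\|F\|_*^2/K$ for distinct $j,k\ge2$.

From $AJ=I$ we get $\mathcal T(AR)\mathcal T(R^{-1}J)=I$. Thus $\Sigma=\Sigma(A)$ has eigenvalues in $[c,C]$.

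Let $A^*$ be the moving average of $A$ with half-width $\ell_n$, and put $\Sigma^*=\Sigma(A^*)$. Equicontinuity of $J'$ gives $\|A^*-A\|_*\to0$. Theorem 2.2 gives $\|\hat A-A^*\|_*=O_p(r_n^{1/2}\log n)$. Therefore, by (C6),
$$\|\Sigma^*-\Sigma\|\to0,\qquad\|\hat\Sigma-\Sigma^*\|=o_p(K^{-1/2}).\tag{A.12}$$

**Step 3: the projection.** Let $\mathcal Z=\mathcal A^c$. Let $\hat N$ equal $(\hat\Sigma_{\mathcal{ZZ}})^{-1}$ on $\mathcal Z\times\mathcal Z$ and zero elsewhere, and put $\hat P=I-\hat\Sigma\hat N$. Define $N^*$ and $P^*$ in the same way from $\Sigma^*$. Then
$$\hat\eta^{\mathcal A}-\eta^0=\hat P(\tilde\eta-\eta^0),\qquad\nabla Q_0(\hat\eta^{\mathcal A})=-\hat N(\tilde\eta-\eta^0).$$

Work on the event, of probability tending to one, on which the eigenvalue and block bounds of Step 2 hold for $\hat\Sigma$. If $y=\hat Nx$, then $|y|\le CK^{1/2}\|x\|_\infty$. The $k$th block of the equation $\hat\Sigma_{\mathcal{ZZ}}y_{\mathcal Z}=x_{\mathcal Z}$ gives
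$$|y_k|\le C\Big(|x_k|+K^{-1}\sum_j|y_j|\Big)\le C\|x\|_\infty.$$
Consequently $|(\hat Px)_k|\le C\|x\|_\infty$ for $k\ge2$.

By Theorem 2.2, $n^{1/2}(\tilde\eta-\eta^0)=\Xi+\varrho$, where
$$\Xi=-\mathcal T(AR)\zeta,\qquad\|\varrho\|_\infty=O_p\{(K^2\log^3n/n)^{1/4}\}=o_p(1).$$
If $K^4\log^3n=o(n)$, then also $|\varrho|=o_p(1)$. Since $|\Xi|=O_p(K^{1/2})$, (A.12) gives
$$|(\hat N-N^*)\Xi|+|(\hat P-P^*)\Xi|=o_p(1).$$
Step 1 now yields
$$\|\tilde\eta-\eta^0\|_\infty+\|\nabla Q_0(\hat\eta^{\mathcal A})\|_\infty+\max_{k\ge2}|(\hat\eta^{\mathcal A}-\eta^0)_k|=O_p\{(\log K/n)^{1/2}\}.\tag{A.13}$$

For admissible $v$, the numerator of (2.2) equals $v^T(P^*\Xi)_{\mathcal A}+o_p(1)$. The Schur complement formula gives $(\hat P\hat\Sigma\hat P^T)_{\mathcal{AA}}=\hat\Sigma_{\mathcal A}$. By (A.12), the variance of the leading term is thus $v^T\hat\Sigma_{\mathcal A}v+o_p(1)$, which is bounded away from zero. Step 1 gives (2.2). ∎

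### A.6 Proof of Theorems 2.3 and 2.4

Both penalties have the form $\sum_{\mathcal G}|\mathcal G|\,\omega(\|\tilde\eta_{\mathcal G}\|_\infty)\|\eta_{\mathcal G}\|_\infty$, where the groups $\mathcal G$ have size $1$ or $K-1$. Let $\hat\eta$ be the corresponding oracle estimator. With probability tending to one, the left side of (A.13) is below $\gamma_n/2$. Work on this event.

For a nonzero group, $\|\eta^0_{\mathcal G}\|_\infty\ge2\gamma_n$. Its weight is therefore zero, and $\hat\eta_{\mathcal G}\ne0$. The gradient of $Q_0$ at $\hat\eta$ vanishes on this group and on the unpenalized coordinates.

For a zero group, the weight is at least $\gamma_n$, and the gradient on the group has $\ell_1$ norm at most $|\mathcal G|\gamma_n/2$.

So $\hat\eta$ satisfies the subgradient conditions of the penalized problem. By strict convexity it is the unique minimizer. Sparsity follows, and Proposition 2.2 gives asymptotic normality. ∎

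### A.7 Proof of Theorem 2.5

**Part 1.** Take $\alpha(u)=u$ and $\beta\equiv0$. Under $P_1$, let $\lambda\equiv0$, so that $Y$ is uniform on $(0,1)^n$. Under $P_k$, $2\le k\le K$, let
$$\lambda(u)=\Delta\,\varphi\{K(u-\tau_k)\},\qquad\Delta=c\{\log K/(nK)\}^{1/2}.$$
Here $\varphi$ is smooth, $0\le\varphi\le\varphi(0)=1$, and its support is so short that $\lambda$ vanishes at the other levels and outside $T_0$.

The lags are bounded and $\Delta K^2\to0$. So for large $n$, conditions (C1)–(C4) hold and $q_i=1+\lambda'(U_i)D_i\in[1/2,3/2]$. The $K$ models have distinct sets of nonzero differences.

Under $P_k$, the map $U\mapsto Y$ is injective into $(0,1)^n$, and the density of $Y$ is $\det(I-\Lambda W)/\prod_iq_i$. Since $\Lambda W\ge0$, the series for the logarithm gives $\log\det(I-\Lambda W)\le0$. Thus
$$\mathrm{KL}(P_k\|P_1)\le\sum_iE\{-(q_i-1)+(q_i-1)^2\}.$$
Integration by parts, (A.3) and $\kappa_i\le\Delta$ give $-E(q_i-1)=E\int\lambda(u)D_i'(u)\,du\le C\Delta^2$. Also $E(q_i-1)^2\le CK\Delta^2$. The divergence is therefore at most $Cc^2\log K$.

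Suppose that an estimator errs with probability at most $1/4$ in each model. For some $k\ge2$, it returns the $k$th set with $P_1$-probability at most $1/\{4(K-1)\}$ and with $P_k$-probability at least $3/4$. The data processing inequality gives
$$\mathrm{KL}(P_k\|P_1)\ge\tfrac34\log\{4(K-1)\}-\log2\ge\tfrac14\log K.$$
This is impossible for small $c$.

**Part 2.** Let $P_\lambda$ be the model with standard normal errors, $\beta\equiv0$ and constant $\lambda\le\min(\rho,1/2)$. The spectral radius of $W$ is at most one, so Schur's inequality gives $|\mathrm{tr}\,W^j|\le\|W\|_F^2$ for $j\ge2$. Since $\mathrm{tr}\,W=0$,
$$\mathrm{KL}(P_0\|P_\lambda)=-\log\det(I-\lambda W)+\tfrac12\lambda^2\|W\|_F^2\le2\lambda^2\|W\|_F^2.$$
Take $\lambda=2c\min(1,\|W\|_F^{-1})$ with $c$ small. Pinsker's inequality bounds the total variation distance by $1/2$. Every test between the two models then has an error probability of at least $1/4$, which proves the claim. ∎
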